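# A SHARP SAFEGUARD THRESHOLD FOR THE STABILITY OF RELAXED GRADIENT CQ ALGORITHMS ON THE SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The gradient CQ algorithm of Wang, Li and Jiang adds a safeguard $\theta_n$ to the denominator of its adaptive step size. We show that this number decides whether the computed solution is a stable function of the starting point. We work in Hilbert spaces, with parameters whose relative increments are $O(1/n)$, and with either exact projections or half-space relaxations of smooth, strictly feasible constraints. Without inertia, the weak limit is locally Lipschitz in the starting point for every consistent problem if and only if $\inf_n n\theta_n>0$. Otherwise it can fail to be Hölder continuous. The Lipschitz property persists for prescribed inertial parameters of order $n^{-2}$. We also find the price of stability for the non-inertial scheme. A continuous step-size rule with no prior knowledge of the operators can be Lipschitz stable, and converge at the rate $O(e^{-r_n})$ under an error bound, if and only if $r_n=o(n)$. A new algorithm attains each of these rates, and satisfies $\|Ax_n-By_n\|^2=o(1/n)$ without an error bound.

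**Keywords** Split equality problem, relaxed gradient CQ algorithm, self-adaptive step size, Lipschitz stability, convergence rate.

**MSC(2010)** 47H09, 47J25, 65K10.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Hilbert spaces, let $C\subset E_1$ and $Q\subset E_2$ be closed convex sets, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [13] asks for a point of
$$\Omega=\{(x,y)\in C\times Q\mid Ax=By\}.\tag{1.1}$$
The case $B=I$ is the split feasibility problem of Censor and Elfving [5]. In $E=E_1\times E_2$ we write
$$u=(x,y),\quad S=C\times Q,\quad Gu=Ax-By,\quad f(u)=\tfrac12\|Gu\|^2,\quad \nabla f(u)=G^*Gu.$$

Byrne's CQ algorithm [4] needs exact projections and an operator norm. Yang [17] replaced the sets by half-spaces, and López et al. [12] removed the norm by using a step size of Polyak's type [15]. Kesornprom et al. [11] took two gradient steps for each projection. Wang, Li and Jiang [16] carried that scheme over to the SEP as follows, for $C=\{\lambda\le0\}$ and $Q=\{\delta\le0\}$ with $\lambda,\delta$ convex.

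**Algorithm 1.1.** The algorithm of Wang, Li and Jiang

**Initialization:** Take $u_0,u_1\in E$.

**Iterative step:** Given $u_n=(x_n,y_n)$ and $u_{n-1}$, set
$$\begin{cases}w_n=u_n+\alpha_n(u_n-u_{n-1}),\\ v_n=w_n-\tau_n\nabla f(w_n),\\ u_{n+1}=P_{C_n\times Q_n}[v_n-\varphi_n\nabla f(v_n)],\end{cases}$$
where $C_n$ and $Q_n$ are the half-spaces obtained by linearizing $\lambda$ at $x_n$ and $\delta$ at $y_n$, and
$$\tau_n=\frac{\rho_nf(w_n)}{\|\nabla f(w_n)\|^2+\theta_n},\qquad \varphi_n=\frac{\rho_nf(v_n)}{\|\nabla f(v_n)\|^2+\theta_n}.$$

Their weak convergence theorem assumes that $\inf_n\rho_n(4-\rho_n)>0$, $\theta_n\to0$ and
$$0\le\alpha_n\le\alpha_n^*:=\min_{i=1,2}\min\Big\{\alpha,\frac{\epsilon_n}{\|x_n-x_{n-1}\|^i},\frac{\epsilon_n}{\|y_n-y_{n-1}\|^i}\Big\},\tag{1.2}$$
where $0<\alpha<1$, $\sum\epsilon_n<\infty$, and fractions with zero denominator are omitted. In that theorem the safeguard $\theta_n$ only prevents division by zero, and its speed of decay plays no role. Their experiments use $\rho_n=n/(n+1)$, $\theta_n=1/n$ and $\epsilon_n=1/n^2$.

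The SEP usually has many solutions, and the algorithm selects one. We ask: *for which safeguards is the selected solution a stable function of the starting point?*

With exact projections and a fixed step below $2/\|G\|^2$, each iteration is nonexpansive, so the limit is a nonexpansive function of the starting point. The same mechanism underlies the stability theory of Hardt et al. [7]. Attia and Koren [1] showed that it breaks down for Nesterov's method. It also breaks down for Polyak's step, since subgradient projectors need not be nonexpansive [2]. Van den Doel and Ascher [6] observed chaotic behaviour in adaptive gradient methods, and He et al. [9] proved that certain periodic orbits of Polyak's method are unstable. Huong et al. [10] studied a different kind of stability for the SEP, namely that of the set $\Omega$ under changes of the data. We know of no earlier theorem that gives a Lipschitz limit for a self-adaptive CQ algorithm.

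We answer the question under conditions (A) and (B) of Section 2. They require exact projections or smooth strictly feasible constraints, and parameters that change regularly. Without inertia, the limit of Algorithm 1.1 is locally Lipschitz on all such problems exactly when $\inf_n n\theta_n>0$. Thus the experimental choice in [16] lies on the threshold. For $\theta_n=1/n$ the proof also gives $f(u_n)=o(1/n)$ for the last iterate, whereas the $O(1/n)$ bound for Polyak's step in [8, 9] concerns the best iterate. We then show that no continuous self-adaptive rule is both Lipschitz stable and linearly convergent on all problems with an error bound, and we construct a stable rule for each subexponential rate.

## 2. Preliminaries

The letters $c$ and $M$ denote positive constants that may change from line to line. When a quantity $X$ has a counterpart $\tilde X$, we write $\Delta X=X-\tilde X$.

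**Definition 2.1.** A nonnegative sequence $\{s_n\}$ is *regular*, with constant $K>0$, if $e^{-K/n}s_n\le s_{n+1}\le e^{K/n}s_n$ for all $n\ge1$.

The zero sequence, $n/(n+1)$ and $n^{-s}\log^t(n+1)$ are regular. We use the following conditions.

**(A)** $\Omega\ne\emptyset$, and one of these holds.

- **(A1)** The projections are exact: $C_n=C$ and $Q_n=Q$.
- **(A2)** The convex functions $\lambda,\delta$ have gradients that are Lipschitz on bounded sets, each function takes a negative value, and $C_n,Q_n$ are the half-spaces of Algorithm 1.1.

**(B)** The sequences $\{\rho_n\}$ and $\{\theta_n\}$ are regular with constant $K$, $0<\theta_n\le1$, and $\kappa\le\rho_n\le4-\kappa$ for some $\kappa\in(0,2]$.

Let $S(u)$ denote the set $C_n\times Q_n$ used when $u_n=u$. In both cases $S\subset S(u)$.

**Definition 2.2.** The SEP has an *error bound* if each bounded set admits an $M$ such that $\operatorname{dist}(u,\Omega)\le M(\|Gu\|+\operatorname{dist}(u,S))$ on that set.

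**Definition 2.3.** A *continuous self-adaptive rule* chooses each step size $\tau_n,\varphi_n\ge0$ as a function of $n$ and of the points $u$, residuals $Gu$ and gradients $\nabla f(u)$ met so far. It has no other access to $A$ and $B$. The function must be continuous wherever these residuals and gradients are all nonzero.

The step sizes of Algorithm 1.1 form such a rule, even if $\theta_n=0$.

**Lemma 2.1** ([14]). *Suppose that $\Omega\neq\emptyset$, that $\|u_n-p\|$ converges for each $p\in\Omega$, and that all weak cluster points of $\{u_n\}$ lie in $\Omega$. Then $\{u_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.2.** *Assume (A). Let $u,v,\tilde u,\tilde v$ range over a bounded set. Put $u^+=P_{S(u)}v$ and $m=\|u^+-u\|+\|u^+-v\|$, and define $\tilde u^+,\tilde m$ likewise. For each $\varepsilon>0$ there is an $M$ such that*

(i) $\operatorname{dist}(u^+,S)\le M\|u^+-u\|^2$;

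(ii) $\|\Delta u^+\|^2\le\|\Delta v\|^2+\varepsilon\|\Delta v-\Delta u\|^2+M(m^2+\tilde m^2)\|\Delta u\|^2$.

**Proof.** Both statements are clear under (A1). Under (A2) it suffices to treat one factor, so let the points lie in $E_1$. Put $\ell_u(x)=\lambda(u)+\langle\xi,x-u\rangle$ with $\xi=\nabla\lambda(u)$, and let $d=u^+-u$. Fix $\bar x$ with $\lambda(\bar x)<0$. Since $\ell_u(\bar x)\le\lambda(\bar x)<0$, the points $u^+$ are bounded.

We have $\lambda(u^+)\le\ell_u(u^+)+M\|d\|^2\le M\|d\|^2$. If $\lambda(u^+)>0$, convexity gives
$$u^++\frac{\lambda(u^+)}{\lambda(u^+)-\lambda(\bar x)}(\bar x-u^+)\in C.$$
This proves (i).

Write $\chi=v-u^+=\nu\xi$, where $\nu\ge0$ and $\nu\ell_u(u^+)=0$. If $\nu>0$, then $\langle\xi,u^+-\bar x\rangle\ge-\lambda(\bar x)$, so $\|\xi\|\ge c$. Hence $\nu\le Mm$ in all cases. By convexity,
$$\ell_u(\tilde u^+)\le\lambda(\tilde u)+\langle\xi,\tilde d\rangle=\ell_{\tilde u}(\tilde u^+)+\langle\Delta\xi,\tilde d\rangle\le\langle\Delta\xi,\tilde d\rangle.$$
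In the same way $\ell_{\tilde u}(u^+)\le-\langle\Delta\xi,d\rangle$. Therefore
$$-\langle\Delta\chi,\Delta u^+\rangle=\nu\ell_u(\tilde u^+)+\tilde\nu\ell_{\tilde u}(u^+)\le\langle\Delta\xi,(\Delta\nu)\tilde d-\tilde\nu\Delta d\rangle.$$
By symmetry we may assume $\nu\ge\tilde\nu$. Then $(\Delta\nu)\xi=\Delta\chi-\tilde\nu\Delta\xi$ gives $\Delta\nu\le M(\|\Delta\chi\|+\tilde m\|\Delta u\|)$. As $\Delta d=\Delta v-\Delta u-\Delta\chi$, we obtain
$$-\langle\Delta\chi,\Delta u^+\rangle\le M\tilde m\|\Delta u\|\big(\|\Delta\chi\|+\|\Delta v-\Delta u\|+\tilde m\|\Delta u\|\big).$$
Insert this in $\|\Delta u^+\|^2=\|\Delta v\|^2-\|\Delta\chi\|^2-2\langle\Delta\chi,\Delta u^+\rangle$ and apply Young's inequality. □

The next lemma is a standard estimate for logarithmic potentials.

**Lemma 2.3.** *If $Z\subset[1,2]$ has measure $|Z|\ge1/2$ and $w\in\mathbb C$, then*
$$\frac1{|Z|}\int_Z\log|1-wa|\,da\ge\log^+|w|-4.$$

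**Proof.** If $|w|\le1/4$, then $|1-wa|\ge1/2$. Otherwise $\log|w|\ge\log^+|w|-\log4$. Moreover, the mean of $\log|a-1/w|$ over $Z$ is at least the mean of $\log|a|$ over $[-|Z|/2,|Z|/2]$, which is at least $-\log4-1$. □

## 3. Stability theorem

We enlarge Algorithm 1.1 in two ways. The inertial term becomes an arbitrary vector $q_n$, which may also represent an error. A new parameter $\eta_n\ge0$ weakens the safeguard when the residual is very small.

**Algorithm 3.1.** Gradient CQ algorithm with a residual-dependent safeguard

**Initialization:** Take $u_1\in E$ and $\{q_n\}\subset E$ with $\sum\|q_n\|<\infty$.

**Iterative step:** Set
$$w_n=u_n+q_n,\qquad v_n=T_nw_n,\qquad\bar v_n=T_nv_n,\qquad u_{n+1}=P_{S(u_n)}\bar v_n,$$
where $T_nu=u-\omega_n(u)\nabla f(u)$,
$$F_n(u)=\frac{f(u)}{\theta_n}+\eta_n,\qquad\omega_n(u)=\frac{\rho_nf(u)}{\|\nabla f(u)\|^2+f(u)/F_n(u)},$$
and $\omega_n(u)=0$ if $f(u)=0$. The step sizes are $\tau_n=\omega_n(w_n)$ and $\varphi_n=\omega_n(v_n)$.

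Algorithm 1.1 is the case $\eta_n=0$, $q_n=\alpha_n(u_n-u_{n-1})$. We call $D=(u_1,\{q_n\})$ the *input*. The inputs form a space $\mathcal D$ with norm $\|D\|=\|u_1\|+\sum\|q_n\|$. For $H\ge0$, let $\mathcal D_H$ be the set of inputs with $\|q_n\|\le Hn^{-2}$ for all $n$.

**Theorem 3.1.** *Assume (A) and (B), and let $\{\eta_n\}$ be regular with $\eta_n\to0$. For each $D\in\mathcal D$, Algorithm 3.1 converges weakly to a point $\Phi(D)\in\Omega$. If moreover*
$$\inf_n n\theta_n>0,\tag{3.1}$$
*then the following hold for every $H\geq 0$.*

(i) *For each input in $\mathcal D_H$, $\ \|Ax_n-By_n\|^2=o\big(\sqrt{\theta_n/n}\big)$.*

(ii) *Each $D^0\in\mathcal D_H$ has a neighbourhood $V\subset\mathcal D$ and a constant $\Gamma$ such that, for all $D\in V\cap\mathcal D_H$ and $\tilde D\in V$,*
$$\|\Phi(D)-\Phi(\tilde D)\|\le\sup_n\|u_n-\tilde u_n\|\le\Gamma\|D-\tilde D\|.$$

**Proof.** We find a region $U_n$ whose points $T_n$ never moves farther from any other point, and show that the run eventually stays in it. All inputs lie in a fixed bounded set. The constants may depend on that set, the problem, the parameter sequences and $H$.

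*Step 1. Weak convergence.* Let $L=2\|G\|^2+1$, so that $\|\nabla f\|^2\le Lf$. Where $f>0$ we have
$$\frac{\rho_nF_n}{1+LF_n}\le\omega_n\le\rho_nF_n,\qquad\omega_n\|\nabla f\|^2\le\rho_nf.\tag{3.2}$$
For $p\in\Omega$ it follows that
$$\|T_nu-p\|^2\le\|u-p\|^2-\tfrac\kappa2\omega_n(u)\|Gu\|^2,\qquad\|T_nu-u\|^2\le2\omega_n(u)\|Gu\|^2.$$
Thus $\|u_{n+1}-p\|\le\|u_n-p\|+\|q_n\|$, and all points of the run are bounded. Put $d_n=u_{n+1}-u_n$ and
$$b_n=\tau_n\|Gw_n\|^2+\varphi_n\|Gv_n\|^2+\|\bar v_n-u_{n+1}\|^2+\|q_n\|^2.$$
The projection inequality yields
$$\|u_{n+1}-p\|^2+cb_n\le\|u_n-p\|^2+M\|q_n\|,\tag{3.3}$$
where $c$ depends only on $\kappa$. Hence $\sum b_n\le M$. By (3.2), $b_n\ge2\kappa f(w_n)^2/(Lf(w_n)+\theta_n)$. Consequently
$$\|d_n\|^2\le Mb_n,\qquad\|Gu_n\|^2\le M\big(b_n+\sqrt{\theta_nb_n}\big).\tag{3.4}$$
So $Gu_n\to0$, and $\operatorname{dist}(u_n,S)\to0$ by Lemma 2.2(i). Lemma 2.1 gives weak convergence.

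*Step 2. One gradient step.* Define
$$U_n=\{u\mid LF_n(u)\le\varepsilon_0\},\qquad\varepsilon_0=\tfrac1{200}\big(\tfrac\kappa{40}\big)^2.$$
If $u\in U_n$, then $\omega_n(u)\|G\|^2\le1$. Hence $\|GT_nu\|\le\|Gu\|$ and $T_nu\in U_n$.

Let $u\in U_n$ and let $\tilde u\in E$ be arbitrary. We drop the index $n$, regard $F$ and $\omega$ as functions of $z=Gu$, and put $\psi=\omega z$. We claim that
$$2\langle\Delta\psi,\Delta z\rangle-\|G^*\Delta\psi\|^2\ge c\big(\|G^*\Delta\psi\|^2+(\omega+\tilde\omega)\|\Delta z\|^2\big).\tag{3.5}$$

For $z\ne0$ let $\mu=2\|G^*z\|^2/\|z\|^2\in[0,L]$. Then
$$\psi=\rho(\psi_0-\psi_1),\qquad\psi_0=Fz,\qquad\psi_1=Fz\,\frac{F\mu}{1+F\mu}.$$
We have $\|\nabla F\|\le2F/\|z\|$ and $\|\nabla\mu\|\le2L/\|z\|$. So the derivatives of $\psi_0$ and $\psi_1$ have norms at most $3F$ and $7LF^2$. Both maps extend continuously to $0$. In particular, each $T_n$ is Lipschitz on bounded sets. Also
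$$\langle\Delta\psi_0,\Delta z\rangle=\tfrac12(F+\tilde F)\|\Delta z\|^2+\tfrac12(\Delta F)(\|z\|^2-\|\tilde z\|^2)\ge\tfrac12(F+\tilde F)\|\Delta z\|^2.$$

Suppose first that $L\tilde F\le1/100$. By convexity of $F$, the same bound holds between $z$ and $\tilde z$. Put $\sigma=\rho(F+\tilde F)$, so that $\omega+\tilde\omega\le\sigma\le0.08/L$. Then
$$\langle\Delta\psi,\Delta z\rangle\ge0.43\,\sigma\|\Delta z\|^2,\qquad\|G^*\Delta\psi\|^2\le\tfrac L2(3.07\sigma)^2\|\Delta z\|^2\le0.4\,\sigma\|\Delta z\|^2,$$
and (3.5) follows.

Suppose next that $L\tilde F>1/100$. Then $L\|\tilde z\|^2/(2\theta)\ge1/200$, so $\|z\|\le\frac\kappa{40}\|\tilde z\|$. By (3.2), $\tilde\omega\ge\rho/(101L)\ge\omega$. Hence
$$\langle\Delta\psi,\Delta z\rangle\ge\big(1-\tfrac\kappa{20}\big)\tilde\omega\|\tilde z\|^2,\qquad\|G^*\Delta\psi\|^2\le\big(2-\tfrac\kappa2\big)\big(1+\tfrac\kappa{40}\big)^2\tilde\omega\|\tilde z\|^2.$$
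The left side of (3.5) is at least $\frac\kappa4\tilde\omega\|\tilde z\|^2$, and the bracket on its right is at most $6\tilde\omega\|\tilde z\|^2$. This proves (3.5).

Now allow the step at $\tilde u$ to be any $\omega'$ with $|\omega'-\tilde\omega|\le\beta\tilde\omega$. Put $u'=u-\omega\nabla f(u)$ and $\tilde u'=\tilde u-\omega'\nabla f(\tilde u)$. Then $\Delta u'=\Delta u-G^*(\Delta\psi-\chi)$, where $\chi=(\omega'-\tilde\omega)\tilde z$ satisfies
$$|\langle\chi,\Delta z\rangle|\le\beta\tilde\omega\|\tilde z\|\|\Delta z\|,\qquad\|G^*\chi\|^2\le2\beta^2\tilde\omega\|\tilde z\|^2.$$
Expanding $\|\Delta u'\|^2$ and using (3.5) and Young's inequality, we get, with $c\le1$,
$$\|\Delta u'\|^2+c\|\Delta u'-\Delta u\|^2+c\,\omega\|G\Delta u\|^2\le\|\Delta u\|^2+M\beta^2\tilde\omega\|G\tilde u\|^2.\tag{3.6}$$

*Step 3. One iteration.* Suppose that $w_n\in U_n$. Compare iteration $n$ with iteration $n'\in\{n,n+1\}$ of any run, whose quantities carry tildes. By regularity, $e^{-M/n}\omega_n\le\omega_{n+1}\le e^{M/n}\omega_n$. So (3.6) applies at $w_n$ and at $v_n$, with $\beta=0$ if $n'=n$ and $\beta=M/n$ if $n'=n+1$. Adding the two inequalities gives
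$$\|\Delta\bar v\|^2+c\|\Delta\bar v-\Delta v\|^2+c\|\Delta v-\Delta w\|^2+c\tau_n\|G\Delta w\|^2\le\|\Delta w\|^2+M\beta^2\tilde b_{n'}.$$
Lemma 2.2(ii) with $\varepsilon=c/3$ then yields
$$\begin{aligned}\|u_{n+1}-\tilde u_{n'+1}\|^2+c\tau_n\|G\Delta w\|^2\le{}&(\|\Delta u\|+2\|\Delta q\|)^2\\&+M(b_n+\tilde b_{n'})\|\Delta u\|^2+M\beta^2\tilde b_{n'}.\end{aligned}\tag{3.7}$$

*Step 4. The run stays in $U_n$.* Assume (3.1). We claim that there is $\gamma_0\in(0,1/2)$ with the following property. For each $\gamma\in(0,\gamma_0]$ there is $n(\gamma)$ such that, for inputs in $\mathcal D_H$ and $n\ge n(\gamma)$,
$$\sum_{k\ge n/2}b_k\le\gamma^5\quad\Longrightarrow\quad\|Gu_n\|^2\le\gamma\sqrt{\theta_n/n}\ \text{ and }\ w_n\in U_n.\tag{3.8}$$
Since $\sum b_k<\infty$, this claim implies (i).

The unprojected step means that the usual descent argument does not apply. We use instead a time-weighted energy estimate, modelled on Brézis' smoothing estimate for gradient flows [3]. Its starting time is chosen as in Riesz's rising sun lemma. In this step $c$ and $M$ are independent of $\gamma$ and $n$.

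Put $R_k=\|Gu_k\|^2$, $g_k=\|d_k\|^2$, $h=\gamma\sqrt{\theta_n/n}$ and $W=h/\theta_n+\eta_n$. By (3.1), for large $n$,
$$c\gamma/n\le h\le1,\qquad W\le M\gamma,\qquad hW\ge\gamma^2/n.\tag{3.9}$$
Let $I$ be the set of integers in $[(1-\gamma)n,n]$. On $I$, the numbers $\theta_k,\eta_k$ are comparable to $\theta_n,\eta_n$, and $\|q_k\|\le Mn^{-2}$. So for small $\gamma$, large $n$ and $k\in I$,
$$R_k\le h\quad\Longrightarrow\quad\|Gw_k\|^2\le3h,\quad w_k\in U_k,\quad\tau_k+\varphi_k\le MW.\tag{3.10}$$

The hypothesis of (3.8) gives $\sum_{k\in I}(b_k-\gamma^4/n)\le0$. Choose $j\in I$ to maximize $\sum_{k\in I,\,k<j}(b_k-\gamma^4/n)$. Then the mean of $b_j,\dots,b_l$ is at most $\gamma^4/n$ for every $l\in[j,n]$. By (3.4), (3.9) and the Cauchy–Schwarz inequality,
$$g_j\le MhW,\qquad\sum_{k=j}^lR_k\le M\gamma h\,(l-j+1)\quad(j\le l\le n).\tag{3.11}$$

We prove $R_l\le h$ for $j\le l\le n$ by induction. For $l\le j+1$ it follows from (3.11). Let $t=l-j\ge2$, and assume $R_k\le h$ for $j\le k<l$. Put $t_k=k-j$ and
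$$X=\sum_{k=j}^{l-1}t_kg_k,\qquad Y=\sum_{k=j}^{l-1}t_k^2\tau_k\|Gd_k\|^2.$$

First we bound $Y$. For $j\le k<l$, apply (3.7) to iterations $k$ and $k+1$ of the same run:
$$g_{k+1}+c\tau_k\|Gd_k\|^2\le\big(1+M(b_k+b_{k+1})\big)g_k+M\big(n^{-2}\sqrt{g_k}+n^{-4}+n^{-2}b_{k+1}\big).$$
Let $\hat g_k=g_k\prod_{i=j}^{k-1}(1+M(b_i+b_{i+1}))^{-1}$. The products lie in $[1/2,1]$ for small $\gamma$, so
$$c\tau_k\|Gd_k\|^2\le\hat g_k-\hat g_{k+1}+M\big(n^{-2}\sqrt{g_k}+n^{-4}+n^{-2}b_{k+1}\big).$$
Multiply by $t_k^2$ and sum. Summation by parts gives $\sum t_k^2(\hat g_k-\hat g_{k+1})\le2X$. Also $t_k^2n^{-2}\sqrt{g_k}\le t_kg_k+t_k^3n^{-4}$ and $t\le\gamma n$. Hence
$$Y\le M(X+\gamma^3t/n)\le M(X+hWt).\tag{3.12}$$

Next we bound the increments of $R_k$. Fix $j<k<l$ and let $z=Gw_k$. Then
$$\bar v_k=w_k-(\tau_k+\varphi_k)G^*z',\qquad z'=z-\frac{\tau_k\varphi_k}{\tau_k+\varphi_k}GG^*z,$$
with $z'=0$ if $z=0$. By (3.10), $\|z'\|\le M\sqrt h$ and $\|z-z'\|\le M\tau_k\sqrt h$. Put
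$$\bar u=P_Su_k,\qquad\bar d=P_{S(u_k)}\big(\bar u-(\tau_k+\varphi_k)G^*z'\big)-\bar u.$$
Since $\bar u\in S(u_k)$, the projection inequality gives $\langle z',G\bar d\rangle\le-c\|\bar d\|^2/W$. By nonexpansiveness of the projection and Lemma 2.2(i),
$$\|d_k-\bar d\|\le\|q_k\|+2\operatorname{dist}(u_k,S)\le M(n^{-2}+g_{k-1}).$$
We insert these estimates in the identity
$$R_{k+1}-R_k=2\langle z',G\bar d\rangle+2\langle z',G(d_k-\bar d)\rangle+2\langle z-z'-Gq_k,Gd_k\rangle+\|Gd_k\|^2.$$
Using $\|\bar d\|^2\ge\frac12g_k-\|d_k-\bar d\|^2$, we find
$$R_{k+1}-R_k\le\Big(M-\frac cW\Big)g_k+\frac MW(n^{-4}+g_{k-1}^2)+M\sqrt h\,\big(n^{-2}+g_{k-1}+\tau_k\|Gd_k\|\big).$$
We have $g_{k-1}\le M\gamma^5$. By (3.9), both $n^{-4}/W$ and $\sqrt h\,n^{-2}$ are at most $\gamma h/n$ for large $n$. So for small $\gamma$,
$$R_{k+1}-R_k\le-\frac cWg_k+\frac{M\gamma}Wg_{k-1}+M\sqrt h\,\tau_k\|Gd_k\|+\frac{M\gamma h}n.$$
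Multiply by $t_k$ and sum over $j<k<l$. Since $\sum t_kg_{k-1}\le g_j+2X$ and $\sum\tau_k\le MWt$,
$$(t-1)R_l\le\sum_{k=j+1}^{l-1}R_k-\frac cWX+\frac{M\gamma}W(g_j+X)+M\sqrt{hWtY}+M\gamma ht.\tag{3.13}$$
By (3.12), Young's inequality and $W\le M\gamma$,
$$M\sqrt{hWtY}\le\frac c{2W}X+M\gamma ht.$$
For small $\gamma$ the terms in $X$ therefore have a nonpositive sum. Now (3.11) and (3.13) give $(t-1)R_l\le M\gamma ht$, so $R_l\le2M\gamma h\le h$ if $\gamma_0$ is small enough. This completes the induction. Taking $l=n$ and using (3.10) proves (3.8).

*Step 5. Proof of (ii).* Work in the unit ball about $D^0$. Suppose that $D\in\mathcal D_H$ and $N\ge n(\gamma_0)$ satisfy
$$\sum_{k\ge N}b_k\le\gamma_0^5.\tag{3.14}$$
Then $w_n\in U_n$ for $n\ge2N$. For every $\tilde D$, (3.7) with $n'=n$ gives
$$\|\Delta u_{n+1}\|\le\big(1+M(b_n+\tilde b_n)\big)\|\Delta u_n\|+2\|\Delta q_n\|\qquad(n\ge2N).$$
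The first $2N$ iterations are Lipschitz on bounded sets, by Step 2 and Lemma 2.2(ii). Since $\sum(b_n+\tilde b_n)\le M$,
$$\sup_n\|\Delta u_n\|\le\Gamma(N)\|D-\tilde D\|,\tag{3.15}$$
where $\Gamma(N)$ does not otherwise depend on $D$ or $\tilde D$.

The input $D^0$, with run $\{u_n^0\}$, satisfies (3.14) for some $N_0$. Fix $p\in\Omega$. For $D\in\mathcal D_H$, sum (3.3) and apply (3.15) to the pair $D^0,D$:
$$c\sum_{k\ge N}b_k\le\|u_N^0-p\|^2-\lim_n\|u_n^0-p\|^2+M\Gamma(N_0)\|D-D^0\|+\frac MN.$$
So (3.14) holds with a single $N$ for all $D\in\mathcal D_H$ near $D^0$. Now (3.15) and weak lower semicontinuity of the norm prove (ii). □

**Corollary 3.1.** *Assume (A), (B) and (3.1), and consider the weak limit of Algorithm 1.1 as a function of $(u_0,u_1)$.*

(i) *If the $\alpha_n\ge0$ are fixed in advance and $\alpha_n=O(n^{-2})$, the limit is locally Lipschitz.*

(ii) *If $\alpha_n=\alpha_n^*$ in (1.2) and $0<\epsilon_n=O(n^{-2})$, the limit is continuous in norm.*

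*In both cases $\|Ax_n-By_n\|^2=o(\sqrt{\theta_n/n})$.*

**Proof.** In case (i), $\max_{k\le n}\|u_k-p\|$ grows by a factor of at most $1+2\alpha_n$ at iteration $n$, for $p\in\Omega$. So in both cases a bounded set of starting pairs produces inputs in a single $\mathcal D_H$. Each $q_n$ is continuous in $(u_0,u_1)$. By dominated convergence, so is the input. Theorem 3.1 gives continuity and the rate.

In case (i), for two starting pairs near a given one,
$$\sup_{n\ge1}\|\Delta u_n\|\le\Gamma\Big(\|\Delta u_1\|+\sum_{n\le N}\|\Delta q_n\|\Big)+2\Gamma\Big(\sum_{n>N}\alpha_n\Big)\sup_{n\ge1}\|\Delta u_n\|.$$
Choose $N\ge1$ so that the last term can be absorbed on the left. The vectors $q_1,\dots,q_N$ are locally Lipschitz in $(u_0,u_1)$, which finishes the proof. □

The parameter $\eta_n$ brings the convergence arbitrarily close to linear without affecting stability.

**Theorem 3.2.** *Assume (B), and let $r_n>0$ with $r_n=o(n)$. There is a regular sequence $\eta_n\to0$, depending only on $\{r_n\}$, with the following property. On every SEP that satisfies (A) and has an error bound, Algorithm 3.1 with $q_n=0$ satisfies $\|u_n-\Phi(D)\|=O(e^{-r_n})$.*

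**Proof.** Let $\eta_n=\frac1n\sum_{k\le n}\sup_{i\ge k}\sqrt{r_i/i}$. Then $\eta_n$ is nonincreasing and tends to $0$, while $n\eta_n$ increases. So $\{\eta_n\}$ is regular.

By (3.2), $b_n\ge c\eta_n\|Gu_n\|^2$. By Lemma 2.2(i) and (3.4), $\operatorname{dist}(u_n,S)^2\le M\|d_n\|^2\le Mb_n$. The error bound thus gives $b_n\ge c\eta_n\operatorname{dist}(u_n,\Omega)^2$. Taking $p=P_\Omega u_n$ in (3.3) and iterating, we get
$$\operatorname{dist}(u_n,\Omega)\le M\exp\Big(-c\sum_{k<n}\eta_k\Big)\le M\exp\big(-c(n-1)\sqrt{r_n/n}\big)=O(e^{-r_n}).$$
Finally $\|u_n-\Phi(D)\|\le2\operatorname{dist}(u_n,\Omega)$, because the distance to $P_\Omega u_n$ does not increase along the run. □

## 4. Instability theorems

In this section there is no inertia, and $\Phi(u_1)$ denotes the limit from the starting point $u_1$. We first show that (3.1) is necessary.

**Theorem 4.1.** *Assume (B) and $\inf_n n\theta_n=0$. There are an SEP satisfying (A2), a point $u_1$, a unit vector $\mathbf e$ and positive numbers $t_i\to0$ such that Algorithm 1.1 with $\alpha_n=0$ has*
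$$\|\Phi(u_1+t_i\mathbf e)-\Phi(u_1)\|\ge\big(\log(1/t_i)\big)^{-K-1}.$$
*In particular, $\Phi$ satisfies no Hölder condition at $u_1$. The same is true with exact projections.*

**Proof.** Let $E_1=L^2(1,2)\times\mathbb R$, $E_2=\ell^2$ and $E_3=L^2(1,2)\times\ell^2$. Define
$$A(\xi,\zeta)=(\sqrt a\,\xi(a),0),\quad By=\big(0,(\sqrt{\mu_i}\,y^{(i)})_{i\ge1}\big),\quad\lambda(\xi,\zeta)=\tfrac12\|\xi\|^2-\zeta,\quad\delta\equiv-1.$$
A gradient step of size $\tau$ multiplies $\xi(a)$ by $1-\tau a$ and $y^{(i)}$ by $1-\tau\mu_i$. We shall make $y$ force long stretches of large steps, which amplify a tiny $\xi$.

Call $N$ a *record* if $N\theta_N\le k\theta_k$ for all $k\le N$. There are infinitely many records, and $N\theta_N\to0$ along them. Regularity gives $\theta_N\ge\theta_1(eN)^{-K}$.

Put $\mu_0=\kappa/16$, $h_0=1$ and $\Lambda=320/\kappa$. Given $\mu_{i-1}$ and $h_{i-1}$, choose an integer $m\ge2$ such that
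$$8^{m-1}\ge e^9\beta^4,\quad\text{where }J=(em)^K,\quad\beta=\max\{2/\mu_{i-1},\,4\Lambda J^2\}.$$
For a record $N\ge i$, set
$$h_i=\Lambda J\theta_N,\qquad\mu_i=\frac1{4mN\beta},\qquad y_1^{(i)}=\sqrt{h_i/\mu_i},\qquad t_i=\beta^{-4N}.$$
Take this record so large that
$$h_i\le\frac{h_{i-1}}2,\qquad\frac{h_i}{\mu_i}\le2^{-i},\qquad\beta^{-2N}\le\frac{\theta_N}{4\beta^2},\qquad\frac{\theta_N}{8\beta^5}\ge N^{-K-1}.\tag{4.1}$$
Then $\{\mu_i\}$ decreases and $y_1\in\ell^2$. Let $u_1=(0,0,y_1)$ and $\mathbf e=(\mathbf 1,0,0)$, where $\mathbf 1$ is the constant function. The run from $u_1$ has $\xi_n=0$ and $\zeta_n=0$.

Fix $i$, with its numbers $m,J,\beta,N$, and consider the run from $u_1+t_i\mathbf e$. We have $\theta_k\ge\theta_N/J$ for $k\le mN$, and $\theta_k\le J\theta_N$ for $N\le k\le mN$.

As long as $|y^{(l)}|\le y_1^{(l)}$ for all $l\ge i$, we have $\|Gu\|^2\le\|\nabla f(u)\|^2/\mu_{i-1}+2h_i$. During the first $mN$ iterations the next step is then at most $\beta$, and such a step preserves the bounds on $y^{(l)}$. So all these steps are at most $\beta$. It follows that $y^{(i)}\ge(1-2mN\beta\mu_i)y_1^{(i)}=y_1^{(i)}/2$, and hence $\|Gu\|^2\ge h_i/4$, throughout these iterations.

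If $N\le k\le mN$ and the current point has $\|\xi\|^2\le\theta_N$, then
$$\|\nabla f(u)\|^2+\theta_k\le\mu_0\|Gu\|^2+5J\theta_N\le\tfrac\kappa8\|Gu\|^2,\tag{4.2}$$
so the step taken there is at least $4$.

The projection onto $C_k$ has a multiplier $\nu_k\ge0$, and
$$\xi_{k+1}=p_k\xi_k,\qquad p_k(a)=(1-\tau_ka)(1-\varphi_ka)-\nu_k,$$
$$\zeta_{k+1}=\zeta_k+\nu_k\ge\langle\xi_k,\xi_{k+1}\rangle-\tfrac12\|\xi_k\|^2.$$
Suppose that $\zeta_\infty=\lim\zeta_k\le\theta_N/(8\beta^5)$. Then $\nu_k\le1/8$, and $|p_k|\le\beta^3$ on $[1,2]$ for $k\le mN$. Factoring $p_k/p_k(0)$ over $\mathbb C$ and using Lemma 2.3 gives $\int_1^2\log|p_k|\ge-9$. With Jensen's inequality we obtain
$$e^{-9N}\beta^{-4N}\le\|\xi_N\|\le\beta^{-N}.$$

We claim that $\|\xi_k\|^2\le\theta_N/(4\beta^2)$ for $N\le k\le mN$. For $k=N$ this follows from (4.1). If it holds for some $k<mN$, then (4.2) applies to both steps of iteration $k$, because $|1-\tau_ka|\le2\beta$. Hence $p_k\ge8$ on $[1,2]$, and
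$$\zeta_\infty\ge\int_1^2\big(p_k-\tfrac12\big)\xi_k^2\ge\frac{\|\xi_{k+1}\|^2}{2\beta^3}.$$
This proves the claim for $k+1$. But the bounds $p_k\ge8$ now give $\|\xi_{mN}\|\ge(8^{m-1}e^{-9}\beta^{-4})^N\ge1$, which contradicts the claim. Therefore
$$\zeta_\infty>N^{-K-1}\ge(\log(1/t_i))^{-K-1}.$$

With exact projections, $p_k(a)=(1-\tau_ka)(1-\varphi_ka)/(1+\nu_k)$ and $\zeta_{k+1}=\zeta_k+\nu_k\ge\frac12\|\xi_{k+1}\|^2$. The same argument applies. □

Next we show that no other continuous self-adaptive rule can improve on the condition $r_n=o(n)$ of Theorem 3.2. For $a>0$, let $\mathcal P_a$ be the SEP with $E_1=\mathbb R^2$, $E_2=L^2(1,2)$, $E_3=\mathbb R\times E_2$ and
$$A(\xi,\zeta)=(\sqrt a\,\xi,0),\quad By=(0,\sqrt\mu\,y(\mu)),\quad\lambda(\xi,\zeta)=\xi-\zeta,\quad\delta\equiv-1.$$
Relaxed and exact projections coincide here. The solution set is $\{(0,\zeta,0)\mid\zeta\ge0\}$, and $\mathcal P_a$ has an error bound.

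**Theorem 4.2.** *Run Algorithm 1.1 with $\alpha_n=0$ and with the step sizes of any continuous self-adaptive rule. Let $u_1=(0,0,\mathbf 1)$. Suppose that on each $\mathcal P_a$ the weak limit exists near $u_1$ and satisfies $\|\Phi(u)-\Phi(u_1)\|\le\Gamma_a\|u-u_1\|$ there. Then the run from $u_1$ satisfies*
$$\liminf_{n\to\infty}\frac1n\log\operatorname{dist}(u_n,\Omega)\ge0.$$

**Proof.** The run from $u_1$ has $x_n=0$. So its successive step sizes $s_1,s_2,\dots$ do not depend on $a$. We have $y_{n+1}=p_n$, where $p_n(\mu)=\prod_{k\le2n}(1-s_k\mu)$. All residuals and gradients along this run are nonzero.

Fix $a$ and $n$ with $p_n(a)\ne0$, and start from $(t\operatorname{sign}p_n(a),\,t,\,\mathbf 1)$ with $t>0$. By continuity, the first $2n$ steps tend to $s_1,\dots,s_{2n}$ as $t\to0$. The coordinate $\zeta$ is positive and nondecreasing, so each projection multiplies $\xi$ by a factor in $[1/2,1]$. Hence
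$$\zeta_\infty\ge\zeta_{n+1}\ge\xi_{n+1}\ge(1-o(1))\,2^{-n}|p_n(a)|\,t.$$
It follows that $\sup_n2^{-n}|p_n(a)|\le\sqrt2\,\Gamma_a<\infty$ for every $a>0$.

Fix $R\ge16$. There are $M_R\ge0$ and a set $Z\subset[1,2]$ with $|Z|\ge1/2$ such that $|p_n(R\mu)|\le e^{M_R}2^n$ for all $\mu\in Z$ and all $n$. Lemma 2.3 gives
$$\sum_{k\le2n}\log^+(Rs_k)\le M_R+9n.$$
So at most $2(M_R+9n)/\log R$ of these steps exceed $R^{-1/2}$. Each of them has $\int_1^2\log|1-s_k\mu|\,d\mu\ge-4$, by Lemma 2.3. For each remaining step this integral is at least $-4R^{-1/2}$. By Jensen's inequality,
$$\log\|y_{n+1}\|\ge\int_1^2\log|p_n|\ge-\frac{8(M_R+9n)}{\log R}-\frac{8n}{\sqrt R}.$$
Divide by $n$, let $n\to\infty$, and then let $R\to\infty$. □

## 5. A finite-dimensional example

For power-law safeguards, the threshold already appears in the dimensions used in the experiments of [16].

**Example 5.1.** Take Algorithm 1.1 with $\alpha_n=0$, $\rho_n=n/(n+1)$ and $\theta_n=n^{-s}$, where $s>1$. Choose an even $p\ge4$ with $p/(p-1)\le s$. In $E_1=E_2=E_3=\mathbb R^2$, let
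$$A(\xi,\zeta)=(7\xi,0),\quad B(\sigma,\upsilon)=(0,\upsilon),\quad\lambda=\xi-\zeta,\quad\delta=R(\sigma/R)^p-\upsilon.$$
Start from $x_1=R(t,t)$ and $y_1=R(2^{-1},2^{-p})$. We show that, for a suitable $R$ and all small $t>0$, the limits for $t$ and for $0$ differ by at least $c(\log(1/t))^{-s/2}$.

Dividing all coordinates by $R$ reduces the problem to $R=1$ with safeguard $n^{-s}/R^2$. Every step size is at most $1/2$, so a gradient step keeps at least half of $\upsilon$. If $0<\sigma_n\le1/2$ and $\upsilon_n>0$, the multiplier of the projection onto $Q_n$ lies in $[0,\sigma_n^p]$. Since $p\sigma_n^{p-1}\le1/2$, induction gives
$$\sigma_n\ge\sigma_{n+1}\ge\sigma_n(1-p\sigma_n^{2p-2})>0,\qquad\upsilon_{n+1}\ge\tfrac34\sigma_n^p.$$
Thus $\sigma_{n+1}^{2-2p}\le\sigma_n^{2-2p}+M$, and $\upsilon_n\ge c_1n^{-s/2}$ with $c_1$ depending only on $p$. Take $R=2/c_1$.

Suppose that $0<\xi_n\le c_1n^{-s/2}/2400$. At both gradient steps of iteration $n$, we then have $49|\xi|\le\upsilon$, and the safeguard is at most $\upsilon^2$. Both step sizes are therefore at least $1/12$, and together they multiply $\xi$ by at least $9$. The projection keeps at least half of $\xi$, so $\xi_{n+1}\ge4\xi_n$. Hence the upper bound on $\xi_n$ fails at some $n\le M\log(1/t)$, and
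$$\zeta_\infty\ge\zeta_n\ge\xi_n\ge c\,(\log(1/t))^{-s/2}.$$
For $t=0$ we have $\zeta_\infty=0$, which proves the assertion. On the same problem, $\theta_n=1/n$ gives a locally Lipschitz limit by Corollary 3.1.

## 6. Conclusions

Under conditions (A) and (B), our results are the following.

1) Without inertia, the limit of the algorithm of Wang, Li and Jiang is locally Lipschitz in the starting point on every problem if and only if $\inf_n n\theta_n>0$ (Theorems 3.1 and 4.1). At the threshold $\theta_n=1/n$, the last iterate satisfies $\|Ax_n-By_n\|^2=o(1/n)$.

2) When $\inf_n n\theta_n>0$, small summable errors move the limit of a non-inertial run by at most a constant times their total size. Prescribed inertial parameters of order $n^{-2}$ preserve the Lipschitz property.

3) Let $r_n>0$. For the non-inertial scheme, some continuous self-adaptive rule has a locally Lipschitz limit on every problem and the rate $O(e^{-r_n})$ under an error bound if and only if $r_n=o(n)$ (Theorems 3.1, 3.2 and 4.2). Algorithm 3.1 with $\theta_n=1/n$ attains each such rate and keeps the residual bound in 1).

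The Lipschitz constants are local and depend on the problem. For the state-dependent inertia $\alpha_n^*$ with $\epsilon_n=O(n^{-2})$ we have proved only continuity of the limit. Half-space relaxations of nonsmooth constraints are not covered.
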